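# Learning a Sparse Scene from One Snapshot per Path: Distributed MIMO Radar without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a compressive distributed MIMO radar, each transmitter–receiver path observes the targets once, through its own sensing matrix. Known guarantees for efficient recovery need these matrices to be incoherent or random. This paper removes that requirement for fluctuating targets. Suppose that at most $K$ of $L$ grid cells hold point targets with signal-to-noise ratios at most $\rho$. Their attenuation coefficients are independent zero-mean Gaussians whose unknown powers are the same on every path, and the noise is Gaussian with known covariance. For arbitrary sensing matrices with any number $m$ of rows, a polynomial-time algorithm predicts the distribution of each path's data with expected average total variation error $\varepsilon$, once there are $\tilde O(K\min\{m,K\}/\varepsilon^4)$ paths. With $\tilde O(K^3/\varepsilon^4)$ paths, it also returns a single power map of that accuracy. The hidden factors are polylogarithmic in $L$, $1/\varepsilon$ and $\log\rho$. For bounded $m$ and fixed small $\varepsilon$, the first bound is optimal up to these factors.

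## I. INTRODUCTION

A distributed multiple-input multiple-output (MIMO) radar places its antennas far apart. Each transmitter–receiver pair, called a path below, therefore sees a different aspect of a target, and the returns on different paths fluctuate independently [1]. All samples are sent to a fusion center, so it is valuable to take few of them.

Compressive sensing makes this possible because few position–velocity cells are occupied [2]. Abtahi, Azghani and Marvasti [3] recover the resulting block sparse signal with BIMATSR, an iteration whose threshold is lowered gradually. Their convergence condition needs a block coherence parameter below one. They observe that their own radar violates this condition while recovery still works. High coherence is typical here, since each path sees only one Doppler projection of the four-dimensional state. This raises a basic question: does efficient recovery need incoherence at all, or can spatial diversity replace it?

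For arbitrary amplitudes, sparse approximation with a general matrix is computationally hard [4]. Fluctuation helps in array processing, because many snapshots reveal a covariance matrix. A distributed radar, however, has a different covariance matrix on every path and only one snapshot of each.

This paper shows that one snapshot per path is enough. Under the Gaussian model of Section II, and with polynomially many paths, the following results hold for all sensing matrices.

- The covariance matrices of most paths can be predicted in polynomial time, with small relative error in every direction (Theorem 1). The number of samples per path may be smaller than the number of targets.
- A single nonnegative power map that explains most paths can also be computed (Theorem 2).
- If every wrong scene differs from the true one by at least $\Delta$ in average total variation per path, the targets are found in polynomial time from $\tilde O(K^3/\Delta^4)$ paths. Any detector that is valid for all scenes needs $\Omega(1/\Delta)$ paths when $\Delta$ is the exact separation (Corollary 1, stated here for point targets).

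The signal-to-noise ratio (SNR) enters the number of paths only through its double logarithm. The constants are large, so these are scaling results rather than design rules.

Section II gives the model and Section III reviews earlier methods. Section IV presents the algorithm and its analysis. Section V derives detection guarantees and a lower bound, and Section VI concludes.

## II. RECEIVED SIGNAL MODEL

With $M_t$ transmitters and $N_r$ receivers, there are $d=M_tN_r$ paths. Divide the position–velocity space into $L$ cells. In the model of [3], a unit target in cell $l$ produces the matched filter samples $e^{2\pi i(f_{jl}t-f_c\tau_{jl})}$ on path $j$. Here $f_{jl}$ is the Doppler shift, $\tau_{jl}$ is the delay, and $f_c$ is the carrier frequency. The receiver compresses these samples to $m$ numbers, for instance by random sampling. After whitening the noise, we have

$$y_j=\sum_{l=1}^L A_j[l]\,x_j[l]+n_j\in\mathbb C^m,\qquad j=1,\dots,d. \tag{1}$$

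The blocks $A_j[l]\in\mathbb C^{m\times b}$ are known, include any known path loss, and satisfy $b\le m$. Point targets have $b=1$. Larger $b$ allows extended targets or clutter patches. By rescaling each cell, we arrange that $\|A_j[l]\|\le1$ in operator norm. Nothing else is assumed about the matrices.

The following assumptions hold throughout.

1. The vectors $x_j[l]\sim\mathcal{CN}(0,\gamma_lI)$ and $n_j\sim\mathcal{CN}(0,I)$ are all independent.
2. The unknown power map $\gamma\in[0,\rho]^L$ has at most $K$ nonzero entries. The upper bounds $1\le K\le L$ and $\rho\ge2$ are known.

The first assumption is the usual Rayleigh fluctuation model [1]. It does not cover the nonzero means used in the simulations of [3]. Under it, $y_j\sim\mathcal{CN}(0,R_j)$, where

$$R_j=R_j(\gamma)=I+\sum_l\gamma_lA_j[l]A_j[l]^H. \tag{2}$$

The rank of $R_j-I$ is at most $r=\min\{m,Kb\}$, and $b\le r$. For $b=m$, the components in (2) are arbitrary positive semidefinite matrices up to scale, so the results also apply to general Gaussian variance component models.

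The error of a prediction $\hat R_j$ is measured by

$$E_j=\hat R_j^{-1/2}R_j\hat R_j^{-1/2}-I .$$

Write $\mathrm{TV}(R,R')$ for the total variation distance between $\mathcal{CN}(0,R)$ and $\mathcal{CN}(0,R')$. For any positive definite $R_j$ and $\hat R_j$,

$$\mathrm{TV}(R_j,\hat R_j)\le2\|E_j\|_F. \tag{3}$$

This is trivial if $\|E_j\|_F>1/2$. Otherwise the Kullback–Leibler divergence is $\operatorname{tr}E_j-\ln\det(I+E_j)\le\|E_j\|_F^2$, and Pinsker's inequality applies.

## III. BLOCK SPARSE RECOVERY METHODS

Group LASSO and greedy pursuit benefit from random amplitudes, but their guarantees still restrict the matrices. Eldar and Rauhut [5] treat one common matrix. The work closest to the present model is that of Heckel and Bölcskei [6], who allow different matrices. For $b=1$ and target set $S$, their guarantee for the convex program requires

$$\frac1d\sum_j\|A_j[S]^\dagger A_j[l]\|^2<1\quad\text{for all } l\notin S .$$

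Baron et al. [7] and Ramesh, Murthy and Tyagi [8] obtain support recovery for independent random matrices. On those ensembles, [8] needs fewer paths than the general bounds below.

Subspace methods of the MUSIC type avoid incoherence [9], [10], but they need several snapshots through one matrix. Weighted covariance matching [11] likewise takes its weights from a sample covariance matrix. Sparse Bayesian learning [12] maximizes the likelihood of (2), which is a nonconvex problem. The guarantees for covariance-based detection in [13] concern a common random matrix.

For arbitrary matrices, Chandrasekaran, Meka and Stavropoulos [14] give an efficient sparse regression algorithm with doubly logarithmic dependence on the condition number. They require a uniformly random support, whereas the targets here may occupy any cells. To the best of our knowledge, no earlier polynomial-time method learns (2) for arbitrary path-dependent matrices from a number of snapshots polynomial in $K$, $b$, $\log L$ and $\log\log\rho$.

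The method below borrows several ideas. The decreasing level is modeled on the threshold of [3], and the gradual refinement of a whitening matrix resembles [15]. The promotion step follows Littlestone's Winnow [16]. The gradient step and its potential come from multiplicative online learning [17], [18]. The filters $\hat R_j^{-1}a$ are Capon's [19].

## IV. THE PROPOSED METHOD

To fit (2) in relative error, one would like to whiten $y_j$ by the unknown $R_j$. Algorithm 1 whitens by its own prediction instead, and discounts any candidate target that is too strong to be compatible with that prediction. Discounting a true target would invalidate the fit. Each discount is therefore accompanied by a filter that tests it. A wrong discount is likely to raise an alarm, and the alarm yields definite progress however severe the error was.

Set

$$T=\lceil\log_2\rho\rceil,\quad N=L(T+1),\quad \ell=\ln(8N^2bd),\quad B=64\ell,\quad \eta=\frac1{16B}\sqrt{\frac K{rd}} .$$

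We assume $d\ge B^4Kr$, which is equivalent to

$$\eta\le\frac1{16B^3r}. \tag{4}$$

A *hypothesis* is a pair $h=(l,k)$ with $0\le k\le T$. There are $N$ of them. Put $Q_{jh}=2^kA_j[l]A_j[l]^H$. The algorithm keeps weights $w_h$. On each path it also keeps a noise floor $\lambda$ and discounts $c_h$, which define

$$\Sigma=\lambda I+\sum_hw_hc_hQ_{jh}.$$

To *record a probe* $f$ means to scale $f$ so that $f^H\Sigma f=1$, and to store it with the numbers $z_h=c_hf^HQ_{jh}f$ for all $h$. The current values of $\Sigma$ and $c$ are used.

**Algorithm 1: Covariance prediction with a decreasing noise floor**

Start with $w_h=1/N$. For $j=1,\dots,d$, perform the following steps.

*Prediction ($y_j$ is not used).*

1. Set $\lambda=2^T$ and all $c_h=1$.
2. Let $V=\{h: c_hQ_{jh}\not\preceq B\Sigma\}$.
3. If $V\ne\emptyset$, record for each $h\in V$ a probe with $z_h>B$. Then halve $c_h$ for all $h\in V$ and return to step 2.
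4. If $V=\emptyset$ and $\lambda>1$, halve $\lambda$ and return to step 2.
5. Output $\hat R_j=\Sigma$. For each nonzero column $a$ of each block $A_j[l]$, record the probe $f\propto\hat R_j^{-1}a$.

*Update.*

6. If some probe has $|f^Hy_j|^2>4\ell$, take the earliest such probe and set $w'_h=w_h(1+z_h/(2B))$. Otherwise set $w'=w$.
7. Put $U_{jh}=c_h\hat R_j^{-1/2}Q_{jh}\hat R_j^{-1/2}$, $\ \tilde y=\hat R_j^{-1/2}y_j$ and $G_h=\tilde y^HU_{jh}\tilde y-\operatorname{tr}U_{jh}$.
8. If $\sum_hw_hG_h\le B^2r$, set $w''_h=w_h(1+\eta G_h)$. Otherwise set $w''=w$.
9. Replace $w$ by $(w'+w'')/2$.

### A. Convergence Proof of the Algorithm

For each $l$ with $\gamma_l>0$, let $k=\max\{0,\lceil\log_2\gamma_l\rceil\}$. Call $h=(l,k)$ *true* and put $w^*_h=\gamma_l/2^k$. All other $w^*_h$ are zero. Then

$$R_j=I+\sum_hw_h^*Q_{jh},\qquad 0\le w_h^*\le1,\qquad\sum_hw_h^*\le K,$$

and $w_h^*>1/2$ for every true hypothesis with $k\ge1$. Progress is measured by the nonnegative convex function

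$$\Psi(w)=\sum_h\Big(w_h-w_h^*+w_h^*\ln\frac{w_h^*}{w_h}\Big),\qquad 0\ln0=0 .$$

The *variance* of a probe is $f^HR_jf$. A probe is *faithful* if it is recorded before any true hypothesis has been discounted on that path. A path is *regular* if every faithful probe has variance at most $B/2$, and *irregular* otherwise.

These notions depend only on $y_1,\dots,y_{j-1}$. Let $\mathbb E_j$ denote expectation given those vectors. Using the weights before the update, define

$$M_j=I+E_j,\qquad P_j=\sum_hw_h^*U_{jh},\qquad D_j=\sum_hw_hU_{jh}.$$

**LEMMA 1** The prediction phase executes step 2 at most $(N+1)T+1$ times and records at most $N^2b$ probes. Moreover:

(a) Every probe satisfies $\|f\|\le1$, $\ 0\le z_h\le2B$ and $\sum_hw_hz_h\le1$.

(b) We have $0\preceq U_{jh}\preceq BI$, $\ \operatorname{rank}U_{jh}\le b$, $\ D_j=I-\hat R_j^{-1}$, $\ P_j\preceq M_j$ and $\operatorname{rank}P_j\le r$.

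(c) On a regular path, no true hypothesis is discounted, $E_j=P_j-D_j$, and $\operatorname{tr}P_j\le Br/2$.

PROOF Appendix A.

**LEMMA 2** On a regular path, $\mathbb E_j\Psi(w')-\Psi(w)\le1/(2d)$. On an irregular path, $\mathbb E_j\Psi(w')-\Psi(w)\le-1/(4B)$.

PROOF Appendix B.

**LEMMA 3** On every path, $w''\ge w/2$ and $\mathbb E_j\Psi(w'')-\Psi(w)\le1/(8B)$. On a regular path,

$$\mathbb E_j\Psi(w'')-\Psi(w)\le-\frac\eta2\|E_j\|_F^2+\eta^2B^2r+\frac1{2d}.$$

PROOF Appendix C.

**THEOREM 1** Assume the model of Section II and $d\ge B^4Kr$. Algorithm 1 uses a number of arithmetic operations polynomial in $d,m,L$ and $\log\rho$. For all sensing matrices and all admissible $\gamma$,

$$\mathbb E\,\frac1d\sum_{j=1}^d\min\{1,\|E_j\|_F^2\}\le2B^2\sqrt{\frac{Kr}d}, \tag{5}$$

and

$$\mathbb E\,\frac1d\sum_{j=1}^d\mathrm{TV}(R_j,\hat R_j)\le3B\Big(\frac{Kr}d\Big)^{1/4}. \tag{6}$$

PROOF Appendix D.

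### B. Estimation of the Power Map

The discounts vary with the path, so the predictions need not come from one scene. A convex program and a random rounding produce such a scene. Put

$$\varepsilon=B\,(K^3b/d)^{1/4},\qquad s=\lceil K^2B^2b/\varepsilon^2\rceil .$$

Let $\nu_h$ be the number of paths on which $h$ was discounted, and let $\varphi_j(v)=\|\sum_hv_hU_{jh}-D_j\|_F$. Minimize, to additive accuracy 1,

$$\sum_j\varphi_j(v)+\frac sK\sum_h\nu_hv_h\qquad\text{over } v\ge0,\ \ \sum_hv_h\le K. \tag{7}$$

Make $s$ independent draws. Each returns $h$ with probability $v_h/K$, and returns nothing with the remaining probability. Let $\hat v_h$ be $K/s$ times the number of draws equal to $h$. Output $\hat\gamma_l=\sum_k2^k\hat v_{(l,k)}$.

For two power maps, define

$$\mathcal D(\gamma,\gamma')=\frac1d\sum_j\mathrm{TV}\big(R_j(\gamma),R_j(\gamma')\big).$$

**THEOREM 2** Assume the model of Section II and $d\ge B^4K^3b$. The estimate $\hat\gamma$ is nonnegative, has at most $s$ nonzero entries, and is computed with a number of arithmetic operations polynomial in $d,m,L$ and $\log\rho$. For all sensing matrices and all admissible $\gamma$,

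$$\mathbb E\,\mathcal D(\gamma,\hat\gamma)\le10B\,(K^3b/d)^{1/4}.$$

PROOF Appendix E.

## V. TARGET DETECTION RESULTS

Fix a power threshold $\gamma_0>0$ and let $S(\gamma)=\{l:\gamma_l>\gamma_0\}$. The separation of the scene is

$$\Delta=\inf\{\mathcal D(\gamma,\gamma'):\ \gamma'\ge0,\ S(\gamma')\ne S(\gamma)\}.$$

The competing scenes $\gamma'$ may contain any number of targets.

**COROLLARY 1** Under the assumptions of Theorem 2, if $\Delta>0$, then

$$\Pr\{S(\hat\gamma)\ne S(\gamma)\}\le\frac{10B}\Delta\Big(\frac{K^3b}d\Big)^{1/4}.$$

Conversely, if $d\Delta<1/2$, no detector returns $S(\gamma')$ with probability at least $3/4$ under every $\gamma'\ge0$, whatever its running time.

PROOF An error forces $\mathcal D(\gamma,\hat\gamma)\ge\Delta$, so the first claim follows from Markov's inequality. If $d\Delta<1/2$, some $\gamma'$ with $S(\gamma')\ne S(\gamma)$ has $d\,\mathcal D(\gamma,\gamma')<1/2$. Total variation is subadditive over independent observations. The two laws of $(y_1,\dots,y_d)$ are therefore at distance less than $1/2$. A detector correct with probability $3/4$ under both would make that distance at least $1/2$. ∎

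The next result has an explicit geometric condition and uses only Algorithm 1.

**COROLLARY 2** Let $b=1$ in Theorem 1, and write $a_{jl}=A_j[l]$. Let $W_j$ be the span of the target columns on path $j$. Suppose that, for known $\gamma_0,\alpha>0$, every target has power at least $\gamma_0$, and every empty cell $l$ satisfies

$$\gamma_0\operatorname{dist}(a_{jl},W_j)^2\ge4 \tag{8}$$

on at least $\alpha d$ paths. Declare cell $l$ occupied if and only if $\gamma_0a_{jl}^H\hat R_j^{-1}a_{jl}>2$ on fewer than $\alpha d/2$ paths. This rule returns exactly the target cells with probability at least $1-36B^2\alpha^{-1}\sqrt{Kr/d}$.

PROOF By (5) and Markov's inequality, with the stated probability fewer than $\alpha d/2$ paths have $\|E_j\|_F>1/3$. On every other path,

$$\tfrac23R_j^{-1}\preceq\hat R_j^{-1}\preceq\tfrac43R_j^{-1}.$$

For a target, $R_j\succeq\gamma_0a_{jl}a_{jl}^H$, so the statistic is at most $4/3$ on these paths. The matrix $R_j^{-1}$ dominates the projector onto $W_j^\perp$. Hence (8) makes the statistic at least $8/3$ on these paths. Counting paths gives the claim. ∎

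For example, take white noise and $m=K+1$ equally spaced samples in the Doppler model. Up to a phase, $a_{jl}=(1,\zeta,\dots,\zeta^K)^T/\sqrt m$, where $\zeta$ is the Doppler phase factor per sample. Suppose that $\zeta$ is at distance at least $\delta$ from the factors of all targets. The monic polynomial with the target factors as roots has coefficient norm at most $2^{K'}$, where $K'\le K$ is their number. This gives

$$\operatorname{dist}(a_{jl},W_j)\ge(\delta/2)^K/\sqrt m .$$

Thus (8) holds once $\gamma_0\ge4m(2/\delta)^{2K}$. For fixed $\alpha$, and $\rho$ polynomial in this level, $\tilde O(K^2)$ paths suffice. This means $\tilde O(K)$ transmitters and receivers. A small Doppler gap raises the SNR required by (8), but it affects the number of paths only through $\log\log(4/\delta)$.

Finally, the linear dependence on $K$ in Theorem 1 for bounded $m$ cannot be improved.

**PROPOSITION 1** Let $m=b=1$, $\rho=3$, $L=K2^n$ and $d=Kn$ with $n\ge1$. There are sensing matrices for which every method that predicts each $R_j$ without using $y_j$ has expected average loss at least $1/6$ in (5), for some admissible $\gamma$.

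PROOF Index the cells by $(k,\omega)$ with $1\le k\le K$ and $\omega\in\{0,1\}^n$. Path $(k,t)$ has gain 1 for the cells $(k,\omega)$ with $\omega_t=1$, and gain 0 for all others. For each $k$, place one target of power 3 at an independent uniform $\omega$. The $R_j$ are then independent and uniform on $\{1,4\}$, so the other paths carry no information about $R_j$. Any prediction has $|E_j|\ge3/5$ for one of the two values. Its expected loss is at least $9/50>1/6$. Averaging over the scenes completes the proof. ∎

## VI. CONCLUSION

For independent zero-mean Gaussian targets with path-independent powers, spatial diversity can replace incoherence. Polynomially many paths, each observed once, allow efficient learning of the data distribution for every antenna geometry and every sampler. They also allow detection whenever wrong scenes are separated on average across paths.

The theorems do not cover radars with only a few paths. It remains open whether the factor $r$ in Theorem 1, the power $K^3$ in Theorem 2, or the fourth power of the accuracy can be reduced in polynomial time.

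## APPENDIX A: PROOF OF LEMMA 1

In Appendices A–C, the path index is omitted.

We always have $\Sigma\succeq I$. Once $h=(l,k)$ has been halved $k$ times, $c_hQ_h\preceq I$, so $h$ cannot enter $V$. Step 3 therefore records at most $NT$ probes, and step 4 halves $\lambda$ exactly $T$ times. Step 5 adds at most $Lb$ probes, and $NT+Lb\le N^2b$. This proves both counts.

We claim that $c_hQ_h\preceq2B\Sigma$ throughout. Initially $Q_h\preceq2^TI\preceq\Sigma$. Each halving step replaces $\Sigma$ by some $\Sigma'\succeq\Sigma/2$. The new value of $c_hQ_h$ is at most $B\Sigma$: for $h\in V$ because it was halved, and for $h\notin V$ by the definition of $V$. It is thus at most $2B\Sigma'$, which proves the claim. Together with $1=\lambda\|f\|^2+\sum_hw_hz_h$, this gives (a).

At exit, $V=\emptyset$ and $\lambda=1$. Hence $U_h\preceq BI$ and $D=I-\hat R^{-1}$. Since $c_h\le1$, we have $P\preceq M$. The rank bounds follow from the block size and the number of true hypotheses. This proves (b).

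Suppose that a true hypothesis enters $V$, and consider the first time this happens. That hypothesis has $k\ge1$, so $w_h^*>1/2$. Its probe is faithful and has variance at least $w_h^*z_h>B/2$. The path is then irregular.

On a regular path, therefore, all true $c_h$ equal 1 and all probes are faithful. It follows that $M=\hat R^{-1}+P$ and $E=P-D$. The probes of step 5 give

$$\tilde a^HM\tilde a\le\tfrac B2\|\tilde a\|^2$$

for every whitened column $\tilde a=\hat R^{-1/2}a$. The matrix $P$ is a nonnegative combination of the matrices $\tilde a\tilde a^H$. Consequently,

$$\frac{(\operatorname{tr}P)^2}r\le\operatorname{tr}P^2\le\operatorname{tr}(PM)\le\frac B2\operatorname{tr}P .$$

This proves (c). ∎

## APPENDIX B: PROOF OF LEMMA 2

Multiplying each $w_h$ by $1+x_h$ changes $\Psi$ by

$$\sum_hw_hx_h-\sum_hw_h^*\ln(1+x_h). \tag{9}$$

On $[0,1]$ we have $\ln(1+x)\ge x\ln2$. By Lemma 1(a), an alarm in step 6 changes $\Psi$ by at most

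$$\frac1{2B}\Big(1-\ln2\sum_hw_h^*z_h\Big).$$

This is always at most $1/(2B)$. A faithful probe has variance $\|f\|^2+\sum_hw_h^*z_h$. If this variance is at least 4, then $\sum_hw_h^*z_h\ge3$, and the change is at most $-1/(2B)$.

Given the past, $|f^Hy|^2$ is exponentially distributed with mean $f^HRf$. Let $\mathcal F$ be the event that some probe of variance below 4 exceeds $4\ell$. Then

$$\Pr(\mathcal F)\le N^2b\,e^{-\ell}=\frac1{8d}.$$

On a regular path all probes are faithful, so step 6 can increase $\Psi$ only on $\mathcal F$. This proves the first claim.

On an irregular path, fix a faithful probe of variance above $B/2$. It fails to exceed $4\ell$ with probability at most $4\ell/(B/2)=1/8$. All earlier probes are also faithful. With probability at least $3/4$, therefore, an alarm occurs and its probe is faithful with variance at least 4. The expected change is at most $(\frac14-\frac34)/(2B)=-1/(4B)$. ∎

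## APPENDIX C: PROOF OF LEMMA 3

All probabilities are conditional on the past, so $\tilde y\sim\mathcal{CN}(0,M)$. For Hermitian $C$, the form $\tilde y^HC\tilde y$ has mean $\operatorname{tr}(CM)$ and variance $\operatorname{tr}(CMCM)$. If $M^{1/2}CM^{1/2}\prec I$, then

$$\mathbb E\,e^{\tilde y^HC\tilde y}=\det(I-M^{1/2}CM^{1/2})^{-1}. \tag{10}$$

By (4) and Lemma 1(b), $\eta G_h\ge-\eta Bb\ge-1/2$. Hence $w''\ge w/2$. Put

$$Z=\sum_hw_hG_h=\tilde y^HD\tilde y-\operatorname{tr}D .$$

*Arbitrary paths.* On $[-1/2,0]$ we have $-\ln(1+x)\le2|x|$. By (9) and step 8,

$$\Psi(w'')-\Psi(w)\le\eta B^2r+2\eta\sum_hw_h^*\operatorname{tr}(U_h)\,\mathbf 1\{G_h<0\}.$$

For $U_h\ne0$, apply Markov's inequality and (10) with $C=-U_h/\operatorname{tr}U_h$. Since $\det(I+X)\ge\operatorname{tr}X$ for $X\succeq0$, this gives

$$\Pr\{G_h<0\}\le\frac{e\operatorname{tr}U_h}{\operatorname{tr}(U_hM)}.$$

The Cauchy–Schwarz inequality gives $(\operatorname{tr}U_h)^2\le\operatorname{tr}(U_hM)\operatorname{tr}(U_hM^{-1})$. Also $\operatorname{tr}(PM^{-1})\le r$ by Lemma 1(b). Using (4), we obtain

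$$\mathbb E\,\Psi(w'')-\Psi(w)\le\eta B^2r+2e\eta r\le2\eta B^2r\le\frac1{8B}.$$

*Regular paths.* Write $\tau=\operatorname{tr}P\le Br/2$. We have $M=\hat R^{-1}+P$, $\ \|M\|\le1+\tau\le Br$, and $0\preceq D\preceq I$.

We first show that step 8 almost never skips the update. Let $t=1/(2Br)$. Apply (10) with $C=tD$, and use $-\ln(1-x)\le x+x^2$ on $[0,1/2]$:

$$\begin{aligned}\ln\mathbb E\,e^{tZ}&\le t\operatorname{tr}\big(D(P-D)\big)+t^2\|D^{1/2}MD^{1/2}\|_F^2\\&\le t\big(\tau-\|D\|_F^2\big)+t^2\big(\|D\|_F+\tau\big)^2\\&\le t\tau+2t^2\tau^2<1 .\end{aligned}$$

Thus $p=\Pr\{Z>B^2r\}\le e^{1-B/2}\le e^{-30\ell}$. Since $\ell\ge\ln32$, we have $B\le e^{2\ell}$. Also $r\le Lb\le e^\ell$. Therefore

$$Br\sqrt p\le e^{-\ell}\le\frac1{32d}. \tag{11}$$

Next, $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. By (9),

$$\Psi(w'')-\Psi(w)\le X\,\mathbf 1\{Z\le B^2r\}+Y,$$

where

$$X=\eta\sum_h(w_h-w_h^*)G_h=-\eta\big(\tilde y^HE\tilde y-\operatorname{tr}E\big),\qquad Y=\eta^2\sum_hw_h^*G_h^2 .$$

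The moment formulas give $\mathbb EX=-\eta\|E\|_F^2$ and $(\mathbb EX^2)^{1/2}\le\eta(\|E\|_F^2+Br\|E\|_F)$. By the Cauchy–Schwarz inequality and (11),

$$\begin{aligned}\mathbb E\big[X\,\mathbf 1\{Z\le B^2r\}\big]&\le-\eta\|E\|_F^2+\frac\eta{32d}\big(2\|E\|_F^2+1\big)\\&\le-\frac{3\eta}4\|E\|_F^2+\frac1{2d}.\end{aligned} \tag{12}$$

For the term $Y$, the bound $U_h\preceq BI$ gives

$$\mathbb EG_h^2=\operatorname{tr}(U_hMU_hM)+\big(\operatorname{tr}(U_hE)\big)^2\le B\operatorname{tr}(U_hM^2)+B\operatorname{tr}(U_h)\|E\|_F^2 .$$

Sum with the weights $w_h^*$, and use $M^2\preceq2I+2E^2$ and (4):

$$\mathbb EY\le\eta^2B\tau\big(2+3\|E\|_F^2\big)\le\eta^2B^2r+\frac\eta4\|E\|_F^2. \tag{13}$$

Adding (12) and (13) proves the lemma. ∎

## APPENDIX D: PROOF OF THEOREM 1

Let $\mathcal R$ be the set of regular paths and let $\nu=d-|\mathcal R|$. On each path the weights lose at most a constant factor, and their sum grows by a bounded amount. All expectations below are therefore finite.

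By convexity, the updated weights have potential at most $(\Psi(w')+\Psi(w''))/2$. By Lemmas 2 and 3, twice the conditional expected change of $\Psi$ is at most $-1/(8B)$ on an irregular path. On a regular path it is at most

$$-\frac\eta2\|E_j\|_F^2+\eta^2B^2r+\frac1d .$$

The initial potential is at most $K\ln N+1$, and the final potential is nonnegative. Summing over the paths and using $\eta^2B^2rd=K/256$, we get

$$\frac\eta2\,\mathbb E\sum_{j\in\mathcal R}\|E_j\|_F^2+\frac{\mathbb E\nu}{8B}\le2K\ln N+3+\frac K{256}\le2K\ell=\frac{KB}{32}.$$

Hence

$$\mathbb E\sum_{j\in\mathcal R}\|E_j\|_F^2\le B^2\sqrt{Krd},\qquad\mathbb E\nu\le\frac{KB^2}4. \tag{14}$$

Each irregular path contributes at most 1 to the sum in (5), and $K\le\sqrt{Krd}$. This proves (5). Inequality (6) follows from (3), (5) and the Cauchy–Schwarz inequality.

For the operation count, Hermitian Gaussian elimination either verifies $B\Sigma-c_hQ_{jh}\succeq0$ or returns a violating vector, in $O(m^3)$ operations. Lemma 1 bounds the numbers of such tests and of probes. The quantities $G_h$ can be computed from $\hat R_j^{-1}$. ∎

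## APPENDIX E: PROOF OF THEOREM 2

The assumption gives $\varepsilon\le1$. Since $Kr\le K^3b$, it also gives $d\ge B^4Kr$, so (14) holds. By Lemma 1(b), $\|U_{jh}\|_F\le B\sqrt b$.

The objective in (7) is convex, with a polynomially bounded Lipschitz constant on a set of diameter at most $2K$. Projected subgradient descent therefore reaches accuracy 1 in polynomially many operations.

First fix the data. The vector $w^*$ is feasible for (7). By Lemma 1(c), $\nu_h\le\nu$ for every true $h$, and $\varphi_j(w^*)=\|E_j\|_F$ for $j\in\mathcal R$. On every path,

$$|\varphi_j(v)-\varphi_j(w^*)|\le2KB\sqrt b .$$

Comparing the objective at $v$ and at $w^*$ gives

$$\sum_{j\in\mathcal R}\varphi_j(v)+\frac sK\sum_h\nu_hv_h\le\sum_{j\in\mathcal R}\|E_j\|_F+s\nu+2KB\sqrt b\,\nu+1. \tag{15}$$

The matrix $\sum_h\hat v_hU_{jh}$ is an average of $s$ independent matrices. Each has mean $\sum_hv_hU_{jh}$ and Frobenius norm at most $KB\sqrt b$. Taking expectation over the draws,

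$$\mathbb E\,\varphi_j(\hat v)\le\varphi_j(v)+KB\sqrt{b/s}\le\varphi_j(v)+\varepsilon. \tag{16}$$

Call a path *spoiled* if some drawn hypothesis was discounted on it. The expected number of spoiled paths is at most $(s/K)\sum_h\nu_hv_h$. On an unspoiled path,

$$\hat R_j^{-1/2}R_j(\hat\gamma)\hat R_j^{-1/2}-I=\sum_h\hat v_hU_{jh}-D_j .$$

By (3) and the triangle inequality, such a path satisfies

$$\mathrm{TV}\big(R_j,R_j(\hat\gamma)\big)\le2\|E_j\|_F+2\varphi_j(\hat v).$$

On irregular or spoiled paths, bound the distance by 1. Combining these bounds with (15), (16) and $s\ge KB\sqrt b$ yields

$$d\;\mathbb E\big[\mathcal D(\gamma,\hat\gamma)\mid y_1,\dots,y_d\big]\le4\sum_{j\in\mathcal R}\|E_j\|_F+7s\nu+2\varepsilon d+2 .$$

Now average over the data. By (14) and the Cauchy–Schwarz inequality, the first term has expectation at most $4dB(Kr/d)^{1/4}\le4\varepsilon d$. Since $s\le2K^2B^2b/\varepsilon^2$, the second has expectation at most

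$$\frac{7K^3B^4b}{2\varepsilon^2}=\frac72\varepsilon^2d\le\frac72\varepsilon d .$$

Finally, $\varepsilon d\ge B^4$, so $2\le\varepsilon d/2$. The total is at most $10\varepsilon d$. ∎

## REFERENCES

[1] E. Fishler, A. Haimovich, R. S. Blum, L. J. Cimini, D. Chizhik, and R. A. Valenzuela, "Spatial diversity in radars—models and detection performance," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[2] S. Gogineni and A. Nehorai, "Target estimation using sparse modeling for distributed MIMO radar," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[3] A. Abtahi, M. Azghani, and F. Marvasti, "An adaptive iterative thresholding algorithm for distributed MIMO radars," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 55, 2019.

[4] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," *Proc. COLT*, 2015; arXiv:1412.4832.

[5] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

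[6] R. Heckel and H. Bölcskei, "Joint sparsity with different measurement matrices," arXiv:1210.2272, 2012.

[7] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

[8] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[9] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," *Proc. ICASSP*, 1996.

[10] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[11] B. Ottersten, P. Stoica, and R. Roy, "Covariance matching estimation techniques for array signal processing applications," *Digit. Signal Process.*, vol. 8, 1998.

[12] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, vol. 55, 2007.

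[13] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[14] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[15] G. Kamath, J. Li, V. Singhal, and J. Ullman, "Privately learning high-dimensional distributions," *Proc. COLT*, 2019.

[16] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, vol. 2, 1988.

[17] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Inf. Comput.*, vol. 132, 1997.

[18] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Mach. Learn.*, vol. 66, 2007.

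[19] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, vol. 57, 1969.
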